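# Optimal Error Exponents for Parameterized Markov Decision Processes with Uninformative Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gimelfarb and Kim gave conditions under which Thompson sampling learns a parameterized MDP exponentially fast although some actions carry no information. We ask what the best exponent is, and whether Thompson sampling has it. For any finite number of parameters, we determine exactly how fast a single policy can drive the probability of a wrong action to zero. The answer consists of a Chernoff condition on pairs of parameters and a second condition on an explicit polytope, which is needed because experimenting is itself a wrong action. Thompson sampling attains the optimal exponent in admission control and in search problems. In general it can miss the optimum by an arbitrarily large factor.

## I. Introduction

In a parameterized MDP (PMDP), the rewards and transitions depend on an unknown parameter, such as the arrival rate of a queue or the demand for a product. What the controller learns depends on what it does. A closed queue, for example, reveals nothing about arrivals.

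Thompson sampling [1] acts in each period as though a fresh draw from the posterior were correct. For a finite parameter set, Kim [2] proved that its expected posterior error decays exponentially when every action is informative. Gimelfarb and Kim [3] extended this to models with uninformative actions and described the resulting learning rate as asymptotically optimal. Their exponent comes from concentration inequalities, and it is not compared with what other policies can achieve. The logarithmic regret theory of [4], [5] does not supply such a comparison, because the regret here is bounded.

We measure a policy by the exponent of its probability of taking a wrong action at time $t$. Exact exponents are known for decisions based on passively observed data [6]–[8]. They are also known for two hypotheses when experiments are free and only a final decision counts [9], [10]. With more hypotheses, the value of that fixed-budget problem is described by a limit of games [11] or by a Hamilton–Jacobi equation [12], whose Hamiltonian is the single-state case of our function $H$. In our problem every action is also a decision, so experiments count as errors. The closest idea we know is Brandl's bound for social learning [13], where the same criterion creates a conflict between acting correctly and revealing information. Sellke and Valiant [14] show that Thompson sampling is 2-competitive for mistakes with independent arms and nonincreasing time weights, whereas an exponent corresponds to exponentially increasing weights.

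Our contribution is a necessary and sufficient condition for a vector of exponents to be attainable. It holds for controlled Markov dynamics and any finite number of parameters, and it involves only spectral radii of explicit matrices. To our knowledge, it is the first matching pair of bounds on the exponent in the setting of [2], [3]. We use it to prove that Thompson sampling is exactly optimal in two classes of problems and far from optimal in a third.

Section II fixes the model. Section III states the results, Section IV proves them, and Section V evaluates them on examples.

## II. Preliminaries

### A. Parameterized Markov Decision Process

The state set $\mathcal S$, the action sets $\mathcal A(s)$ and the parameter set $\Theta$ are finite. Under parameter $\theta$, action $a$ in state $s$ produces an observation with law $\nu_\theta(\cdot\mid s,a)$. The observation includes the reward and the next state. A *policy* chooses $A_t$, possibly at random, from the history $\mathcal H_t$ ending in $S_t$. A *stationary* policy is a map from states to actions.

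**Assumption 1.** For each $(s,a)$, the laws $\nu_\theta(\cdot\mid s,a)$ are mutually absolutely continuous, with bounded log-likelihood ratios.

In particular, the possible transitions do not depend on $\theta$. Fix a reference parameter $o$, write $\mathbb P=\mathbb P_o$ and $\mathbb E=\mathbb E_o$, and let $L_t(\theta)$ be the likelihood ratio of $\theta$ to $o$ on $\mathcal H_t$.

For each $\theta$, fix a stationary average-optimal policy $\mu_\theta^*$. Two parameters *conflict* if their optimal policies differ. A *class* is a maximal set of parameters with the same optimal policy. We assume that there are $m\ge2$ classes.

### B. Thompson Sampling and Error Exponents

Given a prior $\pi_0>0$, the posterior is $\pi_t(\theta)\propto\pi_0(\theta)L_t(\theta)$. In every period, Thompson sampling $\tau$ draws $\gamma\sim\pi_t$ and plays $\mu^*_\gamma(S_t)$.

A *mistake for $\theta$* is the event $\mathcal E_t(\theta)=\{A_t\ne\mu_\theta^*(S_t)\}$. For a policy $\mu$, define

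$$\kappa_\theta(\mu)=\min_{s_0}\ \liminf_{t\to\infty}-\frac1t\log\mathbb P^\mu_\theta\big(\mathcal E_t(\theta)\mid S_0=s_0\big).$$

This is also the tail exponent of the time of the last mistake. Put

$$\kappa(\mu)=\min_\theta\kappa_\theta(\mu),\qquad \kappa^*=\sup_\mu\kappa(\mu).$$

A vector $\alpha\in(0,\infty)^\Theta$ is *attainable* if some policy has $\kappa_\theta(\mu)>\alpha_\theta$ for every $\theta$. A scalar $\alpha$ stands for a constant vector.

The learning bound of [3] has the form

$$\mathbb E_\theta[1-\pi_t(\theta)]\le a_\theta e^{-b_\theta t}.\tag{1}$$

Thompson sampling can err only by drawing a wrong parameter. Thus (1), holding from every initial state, implies $b_\theta\le\kappa_\theta(\tau)$.

## III. Error Exponents for PMDPs with Uninformative Actions

### A. Information Rates

Let $\Delta$ be the probability simplex on $\Theta$. For a stationary $\mu$ and $\lambda\in\Delta$, define

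$$M_{\mu,\lambda}(s,s')=\mathbb E^\mu\Big[\prod_\theta L_1(\theta)^{\lambda_\theta};\,S_1=s'\ \Big|\ S_0=s\Big],$$

$$C_\mu(\lambda)=-\log\rho(M_{\mu,\lambda}),\qquad H(\lambda)=\max_{\mu\text{ stationary}}C_\mu(\lambda),$$

where $\rho$ is the spectral radius. These quantities do not depend on $o$. The row sums of $M_{\mu,\lambda}$ are at most one, and they equal one for uninformative actions. The function $C_\mu$ is continuous, nonnegative and zero at the vertices $e_\theta$. It is concave because the row sums of $M^n_{\mu,\lambda}$ are log-convex in $\lambda$, by Hölder's inequality.

Write $\lambda^{\theta\gamma}(z)=(1-z)e_\theta+ze_\gamma$ for $z\in[0,1]$.

**Assumption 2.** Each $\mu^*_\theta$ has a single recurrent class $\mathcal R_\theta$. If $\gamma$ conflicts with $\theta$, then the two optimal policies differ somewhere on $\mathcal R_\theta$, and for every $z$ the matrix $M_{\mu_\theta^*,\lambda^{\theta\gamma}(z)}$ has the same spectral radius as its block on $\mathcal R_\theta$.

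Assumption 2 is automatic when the optimal chains are irreducible, as in the inventory model of [3]. We need neither a common informative state nor a comparison policy. The following examples satisfy both assumptions.

**Example 1 (Admission control [3]).** The state is a queue length $j\in\{0,\dots,\bar n\}$. If the queue is open, a customer arrives with probability $\theta\in(0,1)$ and is observed. A closed queue neither admits nor observes arrivals. At the end of the period one customer, if present, leaves with known probability $\beta\in(0,1)$. We consider the usual case in which $\mu_\theta^*$ opens exactly when $j<K_\theta$, where $1\le K_\theta\le\bar n$. Then $\mathcal R_\theta=\{0,\dots,K_\theta\}$, and two thresholds disagree at the smaller one. The transient block is triangular with diagonal $1-\beta$, which is also the diagonal entry at $K_\theta$. Hence Assumption 2 holds.

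**Example 2 (Search).** There is one state, $\Theta=\mathcal A=\{1,\dots,m\}$, and $\mu^*_\theta=\theta$. Site $a$ yields an observation with law $\nu_a^+$ if $\theta=a$, and with law $\nu_a^-\neq\nu_a^+$ otherwise. Their log-likelihood ratio is bounded. Then $C_a(\lambda)=k_a(\lambda_a)$, where

$$k_a(v)=-\log\int(d\nu^+_a/d\nu^-_a)^v\,d\nu_a^-.$$

**Example 3 (Changeovers).** Let $\mathcal S=\mathcal A=\Theta=\{1,2\}$ and $0<\delta<1/3$. Independently of the reward, the next state equals the chosen action with probability $1-\delta$. Rewards are Bernoulli. If $a\ne s$, the mean is $\theta/3$. If $a=s$, the mean is $1-\delta$ when $a=\theta$ and $\delta$ otherwise.

Action $\theta$ earns more in both states and leads more often to the better state, so $\mu^*_\theta\equiv\theta$. Every action is informative and every stationary policy is ergodic. The assumptions of [3] hold with $s^*=1$ and $\bar\mu\equiv2$.

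### B. Optimal Convergence Rates

Fix a target $\alpha$. Once a policy is confident of $\theta$, it must follow $\mu_\theta^*$, so that policy has to expose each conflicting $\gamma$ quickly enough. This leads to the concave function

$$g_{\theta\gamma}(z)=C_{\mu^*_\theta}\big(\lambda^{\theta\gamma}(z)\big)-(1-z)\alpha_\theta-z\alpha_\gamma,$$

which is negative at $0$ and $1$. If its maximum is positive, let $z_{\theta\gamma}\in(0,1)$ be its **larger** zero, and abbreviate $\lambda^{\theta\gamma}=\lambda^{\theta\gamma}(z_{\theta\gamma})$.

A policy must also escape from situations in which conflicting parameters are nearly tied. When all the $z_{\theta\gamma}$ exist, these situations are described by

$$\psi(x)=\max\{\langle\lambda^{\theta\gamma},x\rangle:\ \theta,\gamma\text{ conflict},\ x_\theta\ge x_\gamma\},$$

$$\Lambda(\alpha)=\{\lambda\in\Delta:\ \langle\lambda,x\rangle\le\psi(x)\text{ for all }x\in\mathbb R^\Theta\}.$$

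The set $\Lambda(\alpha)$ is a polytope, possibly empty. When all optimal policies are distinct, it is the simplex with its corners cut off:

$$\Lambda(\alpha)=\Big\{\lambda\in\Delta:\ \sum_{\gamma\ne\theta}\frac{\lambda_\gamma}{z_{\theta\gamma}}\ge1\ \text{ for every }\theta\Big\}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, $\alpha$ is attainable if and only if*

*(i) $\max_z g_{\theta\gamma}(z)>0$ for every ordered conflicting pair, and*

*(ii) $H(\lambda)>\langle\lambda,\alpha\rangle$ for every $\lambda\in\Lambda(\alpha)$.*

Actions that are never optimal enter only through (ii). Condition (i) alone would give the common exponent

$$\kappa_0=\min_{\theta,\gamma\text{ conflict}}\ \max_{z}\ C_{\mu_\theta^*}\big(\lambda^{\theta\gamma}(z)\big),$$

the smallest Chernoff information rate along an optimal policy.

**Corollary 2.** *Under the same assumptions, $\kappa_0/m\le\kappa^*\le\kappa_0$. If $\Theta=\{\theta,\gamma\}$, identify $\lambda^{\theta\gamma}(z)$ with $z$, and let $z_+$ and $z_-$ maximize $C_{\mu_\theta^*}$ and $C_{\mu^*_\gamma}$ respectively. Then*

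$$\kappa^*=\min\Big\{\kappa_0,\ \min_{z_+\le z\le z_-}H(z)\Big\},$$

*where the inner minimum is $+\infty$ if $z_+>z_-$.*

With one state and free experiments, the two-hypothesis exponent is the highest value of $H$ [9]. Here the relevant quantity is its lowest value between two Chernoff points, and it matters for only one ordering of those points. Both bounds in Corollary 2 are sharp (Section V).

**Theorem 3.** *For every prior $\pi_0>0$, Thompson sampling has the optimal common exponent in Examples 1 and 2:*

*(a) in admission control, $\kappa(\tau)=\kappa^*=\kappa_0$;*

*(b) in search, $\kappa(\tau)=\kappa^*=\max\{\min_a k_a(v_a):\ v\ge0,\ \sum_a v_a\le1\}$.*

For admission control with distinct thresholds, the proof also shows that $\kappa_0$ is the supremum of the possible values of $\min_\theta b_\theta$ in (1).

**Proposition 4.** *In Example 3 with a uniform prior, $\kappa(\tau)\le\log9$, while $\kappa^*\to\infty$ as $\delta\to0$.*

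## IV. Proofs of Theoretical Results

Throughout, $c$ denotes a positive constant that may change from line to line.

### A. A Weighted Cost and the Function $\psi$

For an initial vector $x\in\mathbb R^\Theta$, put

$$X_t(\theta)=x_\theta+\log L_t(\theta)+\alpha_\theta t,\qquad \ell_t=\sum_\theta e^{X_t(\theta)}\mathbf 1[\mathcal E_t(\theta)].$$

Let $B$ bound in absolute value both the one-step log-likelihood ratios and the increments of each $X_t(\theta)$. A change of measure gives

$$\mathbb E\,\ell_t=\sum_\theta e^{x_\theta+\alpha_\theta t}\,\mathbb P_\theta(\mathcal E_t(\theta)).\tag{3}$$

Let $V(s,x)$ be the infimum of $\mathbb E\sum_{t\ge0}\ell_t$ over all policies started from $(s,x)$. The continuation of a policy is again a policy, so

$$\mathbb E\Big[\sum_{t\ge T}\ell_t\,\Big|\,\mathcal H_T\Big]\ge V(S_T,X_T).\tag{4}$$

Suppose that (i) holds. The two terms of $\psi$ belonging to an unordered pair agree when $x_\theta=x_\gamma$. Hence $\psi$ is continuous, piecewise linear and nondecreasing in each coordinate, and $\psi(x+r\mathbf1)=\psi(x)+r$.

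If a class $\Gamma$ contains an index $\theta_0$ at which $x$ is largest, then

$$\psi(x)=\Psi_\Gamma(x):=\max_{\theta\in\Gamma,\ \gamma\notin\Gamma}\langle\lambda^{\theta\gamma},x\rangle.\tag{5}$$

Indeed, a term occurring in only one of the two maxima is at most $x_\xi$ for some $\xi\notin\Gamma$. It is therefore at most $\langle\lambda^{\theta_0\xi},x\rangle$, which occurs in both.

To obtain (2), let $x_\theta$ be largest and put $d_\gamma=x_\theta-x_\gamma\ge0$. By (5), the inequality $\langle\lambda,x\rangle\le\psi(x)$ reads

$$\sum_{\gamma\ne\theta}\lambda_\gamma d_\gamma\ge\min_{\gamma\ne\theta}z_{\theta\gamma}d_\gamma.$$

This holds for all $d\ge0$ exactly when it holds for $d_\gamma=1/z_{\theta\gamma}$.

### B. Proof of Theorem 1: Necessity

**Lemma 5.** *Let $\theta$ and $\gamma$ conflict, and write $g=g_{\theta\gamma}$. There is $c>0$ such that, for all $s$ and $x$:*

*(a) $V(s,x)\ge c\min(e^{x_\theta},e^{x_\gamma})$;*

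*(b) if $\max g>0$ and $x_\theta\ge x_\gamma$, then $V(s,x)\ge c\,e^{\langle\lambda^{\theta\gamma},x\rangle}$;*

*(c) if $\max g<0$, then $V(s,x)\ge c\,e^{x_\theta}$.*

*Proof.* Fix a policy. Generate an infinite trajectory of $\mu^*_\theta$ and feed it to the policy, which uses independent random seeds. Let $\sigma$ be the first time the policy proposes an action other than $\mu_\theta^*(S_t)$. Up to the stopping time $\sigma$, this construction reproduces the policy's own run. No constant below depends on the policy.

With positive probability, the trajectory reaches within $|\mathcal S|$ steps a state where $\mu^*_\theta$ and $\mu_\gamma^*$ differ. Either $\sigma$ occurs earlier, or the action in that state is a mistake for $\theta$ or for $\gamma$. Since the increments of $X$ are bounded, (a) follows.

We may assume $s\in\mathcal R_\theta$ in (b) and (c), provided we prove (b) under the weaker condition $x_\gamma-x_\theta\le d:=2B|\mathcal S|$. Indeed, from any state the trajectory lies in $\mathcal R_\theta$ at time $|\mathcal S|$ with positive probability. If $\sigma<|\mathcal S|$, the cost is at least $e^{x_\theta-B|\mathcal S|}$. Otherwise we apply (4) at time $|\mathcal S|$.

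Fix $z\in[0,1]$, and let $h>0$ be the Perron vector of the block of $M_{\mu^*_\theta,\lambda^{\theta\gamma}(z)}$ on $\mathcal R_\theta$. Along the trajectory, put

$$D_t=X_t(\gamma)-X_t(\theta),\qquad U_t=X_t(\theta)+zD_t,$$

$$Z_t=e^{U_t-U_0+tg(z)}\,h(S_t)/h(S_0).$$

By Assumption 2, $Z_t$ is a positive martingale with mean one. It defines a tilted law $\mathbb Q$ under which $S_t$ is an irreducible Markov chain. By the derivative formula for a simple eigenvalue, the stationary mean increment of $D_t$ under $\mathbb Q$ is $-g'(z)$. Consequently,

$$D_t/t\to-g'(z)\qquad\mathbb Q\text{-almost surely}.\tag{6}$$

For (b), take $z=z_{\theta\gamma}$. Then $g(z)=0$ and, by concavity, $g'(z)<0$. Thus $\zeta=\inf\{t:D_t\ge0\}$ is finite $\mathbb Q$-almost surely. If $\sigma<\zeta$, then $\ell_\sigma\ge e^{X_\sigma(\theta)}\ge e^{U_\sigma}$. If $\zeta\le\sigma$ and $\zeta<\infty$, then $0\le D_\zeta\le d$, so (4) and (a) bound the expected remaining cost below by $ce^{U_\zeta}$. The total expected cost is therefore at least a constant times

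$$\mathbb E\big[e^{U_{\sigma\wedge\zeta}};\,\sigma\wedge\zeta<\infty\big]\ \ge\ \frac{\min h}{\max h}\,e^{U_0}\,\mathbb Q(\sigma\wedge\zeta<\infty).$$

The last probability is one, which proves (b).

For (c), let $z$ maximize $g$ on $[0,1]$, so that $zg'(z)\ge0\ge(1-z)g'(z)$. Put $Y_t(\xi)=e^{X_t(\xi)-x_\xi}/Z_t$. By (6), the exponential growth rates of $Y_t(\theta)$ and $Y_t(\gamma)$ under $\mathbb Q$ are

$$zg'(z)-g(z)>0\quad\text{and}\quad-(1-z)g'(z)-g(z)>0.$$

Both processes therefore tend to infinity. By (4) and (a), for every $T$ the expected cost is at least

$$c\,\mathbb E_{\mathbb Q}\Big[\min_{\xi\in\{\theta,\gamma\}}e^{x_\xi}Y_T(\xi);\ \sigma\ge T\Big].$$

If $\mathbb Q(\sigma=\infty)>0$, Fatou's lemma shows that the cost is infinite. Otherwise it is at least

$$\mathbb E[e^{X_\sigma(\theta)};\sigma<\infty]=e^{x_\theta}\,\mathbb E_{\mathbb Q}Y_\sigma(\theta)\ge e^{x_\theta}\,\mathbb E_{\mathbb Q}\inf_tY_t(\theta).$$

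The last expectation is positive and depends on neither $x$ nor the policy. ∎

The next lemma is a standard eigenvalue bound from risk-sensitive control [15]. We include a proof because our matrices may be reducible.

**Lemma 6.** *For each $\lambda\in\Delta$ there is an initial state from which every policy satisfies $\mathbb E\prod_\theta L_T(\theta)^{\lambda_\theta}\ge e^{-TH(\lambda)}$ for all $T$.*

*Proof.* Let $\mathcal Th=\min_\mu M_{\mu,\lambda}h$ coordinatewise. One stationary policy attains all the coordinate minima. For $\delta>0$, Brouwer's theorem gives a positive probability vector $h_\delta$ with $\mathcal Th_\delta+\delta\mathbf1=r_\delta h_\delta$. For a minimizing $\mu$,

$$r_\delta=\rho(M_{\mu,\lambda}+\delta\mathbf1\mathbf1^\top)\ge e^{-H(\lambda)}.$$

A limit point as $\delta\to0$ is a probability vector $h$ with $\mathcal Th\ge e^{-H(\lambda)}h$. By induction, every policy satisfies

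$$\mathbb E\Big[h(S_T)\prod_\theta L_T(\theta)^{\lambda_\theta}\Big]\ge e^{-TH(\lambda)}h(S_0).$$

Choose $S_0$ to maximize $h$. ∎

Now suppose that a policy attains $\alpha$. It also attains $\alpha'=\alpha+\delta\mathbf 1$ for some $\delta>0$. Take $x=0$. By (3), the tail cost $\mathbb E\sum_{t\ge T}\ell_t$ tends to zero for both targets and from every initial state.

If (i) failed for $(\theta,\gamma)$, Lemma 5(c) would apply to $\alpha'$. By (4), the corresponding tail cost would be at least $c\,\mathbb Ee^{X_T(\theta)}=ce^{\alpha'_\theta T}$, a contradiction.

Hence (i) holds, and Lemma 5(b) gives $V(s,x)\ge ce^{\psi(x)}$ for all $s$ and $x$. Take $\lambda\in\Lambda(\alpha)$ and the initial state of Lemma 6. Then

$$\mathbb E\sum_{t\ge T}\ell_t\ \ge\ c\,\mathbb Ee^{\psi(X_T)}\ \ge\ c\,\mathbb Ee^{\langle\lambda,X_T\rangle}\ \ge\ c\,e^{T(\langle\lambda,\alpha\rangle-H(\lambda))}.$$

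The left side tends to zero, which proves (ii). ∎

### C. Proof of Theorem 1: Sufficiency

Assume (i) and (ii). We use $\psi$ as a Lyapunov function. Since it is generally neither smooth nor convex, we steer by its Moreau envelope, an idea from nonsmooth feedback stabilization [16].

*Creating slack.* Lower every $z_{\theta\gamma}$ by a small $\delta>0$, and define $\lambda^{\theta\gamma}$, $\psi$ and $\Lambda$ from the new values. The properties in Section IV-A still hold, and now $g_{\theta\gamma}(z_{\theta\gamma})>0$. As $\delta\to0$, the new functions $\psi$ converge pointwise to the original one, so every limit point of the new sets $\Lambda$ lies in $\Lambda(\alpha)$. By continuity and compactness, we can fix $\delta$ and $\eta>0$ such that

$$g_{\theta\gamma}(z_{\theta\gamma})\ge3\eta\ \text{ for all conflicting pairs},\qquad H(\lambda)-\langle\lambda,\alpha\rangle\ge3\eta\ \text{ on }\Lambda.\tag{7}$$

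The matrices $M_{\mu,\lambda}$ have entries at most one and spectral radius at least $e^{-B}$. Schur triangularization therefore gives $\|M_{\mu,\lambda}^n\|_\infty\le c\,n^{|\mathcal S|}e^{-nC_\mu(\lambda)}$, uniformly in $\mu$ and $\lambda$. Fix $n$ such that

$$\|M^n_{\mu,\lambda}\|_\infty\le e^{n(\eta-C_\mu(\lambda))}\quad\text{for all }\mu,\lambda.\tag{8}$$

Put $\varepsilon=2\eta/(|\Theta|B^2n)$ and, with the Euclidean norm,

$$\psi_\varepsilon(x)=\min_y\Big\{\psi(y)+\frac\varepsilon2|x-y|^2\Big\}.$$

There are finitely many minimizers, because $\psi$ is piecewise linear.

> **Algorithm 1.** Start from $X_0=0$. At each time $t=0,n,2n,\dots$:
>
> 1. Set $x=X_t$, and let $y$ be the lexicographically first minimizer in $\psi_\varepsilon(x)$.
> 2. Set $\lambda=\varepsilon(x-y)$ and $J=\arg\max_\theta y_\theta$.
> 3. If $J$ lies in one class, *exploit*: follow that class's optimal policy for $n$ periods.
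> 4. Otherwise *probe*: follow a stationary policy maximizing $C_\mu(\lambda)$ for $n$ periods.

Minimality of $y$ gives

$$\psi(y+v)\ge\psi(y)+\langle\lambda,v\rangle-\tfrac\varepsilon2|v|^2\quad\text{for all }v.\tag{9}$$

Taking $v$ to be small multiples of $\pm\mathbf1$ and of $-e_\theta$ shows that $\lambda\in\Delta$. In particular, $x_\theta\le y_\theta+1/\varepsilon$ for every $\theta$.

We claim that the stationary policy $\mu$ selected for the block satisfies

$$C_\mu(\lambda)-\langle\lambda,\alpha\rangle\ge3\eta,\qquad y_\gamma\le\psi(y)\ \text{ whenever }\mu_\gamma^*\ne\mu.\tag{10}$$

*Exploiting.* Let $J\subseteq\Gamma$. By (5), $\psi=\Psi_\Gamma$ near $y$, so $\psi(y+rv)\le\psi(y)+r\Psi_\Gamma(v)$ for small $r>0$. Together with (9), this gives $\langle\lambda,v\rangle\le\Psi_\Gamma(v)$ for all $v$. By separation, $\lambda$ is a convex combination of the $\lambda^{\theta\gamma}$ with $\theta\in\Gamma$ and $\gamma\notin\Gamma$. Concavity of $C_\mu$ and (7) give the first part of (10). The second part follows from (5).

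*Probing.* Now $J$ contains a conflicting pair, so $\psi(y)=\max_\theta y_\theta$, which gives the second part of (10). Pairs not contained in $J$ have strictly smaller value at $y$. For small $r>0$, only pairs within $J$ can therefore determine $\psi(y+rv)$, and so $\psi(y+rv)\le\psi(y)+r\psi(v)$. By (9), $\langle\lambda,v\rangle\le\psi(v)$ for all $v$. Thus $\lambda\in\Lambda$, and (7) gives the first part.

*Contraction.* Using the same $y$ as a candidate at $x+v$ gives

$$\psi_\varepsilon(x+v)\le\psi_\varepsilon(x)+\langle\lambda,v\rangle+\tfrac\varepsilon2|v|^2.$$

For $v=X_{t+n}-X_t$, the last term is at most $\eta n$. By (8) and (10),

$$\mathbb E\big[e^{\psi_\varepsilon(X_{t+n})}\mid\mathcal H_t\big]\le e^{\psi_\varepsilon(X_t)+\eta n+n\langle\lambda,\alpha\rangle}\|M^n_{\mu,\lambda}\|_\infty\le e^{-\eta n}e^{\psi_\varepsilon(X_t)}.$$

During the block, a mistake for $\gamma$ is possible only if $\mu^*_\gamma\ne\mu$. Since $\psi(y)\le\psi_\varepsilon(x)$, (10) gives

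$$\ell_{t+i}\le|\Theta|\,e^{Bn+1/\varepsilon}\,e^{\psi_\varepsilon(X_t)},\qquad0\le i<n.$$

Hence $\mathbb E\ell_t\le ce^{-\eta t}$ for all $t$. By (3), the algorithm has $\kappa_\theta\ge\alpha_\theta+\eta$ for every $\theta$. ∎

### D. Proofs of Corollary 2 and Proposition 4

For a scalar $\alpha$, condition (i) says that $\alpha<\kappa_0$. Thus $\kappa^*\le\kappa_0$, and we may assume $\kappa_0>0$.

Suppose that $\alpha<\kappa_0/m$. Concavity between the Chernoff point and $z=1$ gives

$$\alpha=C_{\mu^*_\theta}(\lambda^{\theta\gamma})\ge(1-z_{\theta\gamma})\kappa_0,$$

so $1-z_{\theta\gamma}<1/m$. The indicator vector $x$ of any class then has $\psi(x)<1/m$. A member of $\Lambda(\alpha)$ would give each of the $m$ classes mass less than $1/m$. Therefore $\Lambda(\alpha)$ is empty and $\alpha$ is attainable.

For two parameters and $\alpha<\kappa_0$, (2) gives

$$\Lambda(\alpha)=\{z:\ z_{\theta\gamma}\le z\le1-z_{\gamma\theta}\}\subseteq\{z:\ z_+\le z\le z_-\}.$$

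At every other point of the larger set, $C_{\mu_\theta^*}$ or $C_{\mu_\gamma^*}$ exceeds $\alpha$. So (ii) is equivalent to $H>\alpha$ on the larger set. This proves Corollary 2. ∎

In Example 3, each matrix $M_{\mu_\theta^*,(1/2,1/2)}$ has rank one and trace at most $2\sqrt\delta+\delta\le3\sqrt\delta$. Corollary 2 gives $\kappa^*\ge-\frac12\log(3\sqrt\delta)$.

For Thompson sampling, consider the event that $A_i\ne S_i$ for all $i<t$ and that the rewards in these periods alternate $1,0,1,0,\dots$. Along this event both posterior probabilities stay in $[1/3,2/3]$. Each required action and each required reward has conditional probability at least $1/3$, and so does a mistake at time $t$. Hence $\mathbb P_\theta(\mathcal E_t(\theta))\ge9^{-t}/3$, which proves Proposition 4. ∎

### E. Proof of Theorem 3(a)

*Raising a threshold does not lose information.* Fix $\theta\ne\gamma$ and $z\in(0,1)$. Put

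$$a_0=(1-\theta)^{1-z}(1-\gamma)^z,\qquad a_1=\theta^{1-z}\gamma^z,\qquad q=\frac{1-a_0}{a_1}>1.$$

Let $(Ph)_j=(1-\beta)h_j+\beta h_{\max(j-1,0)}$, and let $M_K$ be the matrix of threshold $K$ at $\lambda^{\theta\gamma}(z)$. Then

$$(M_Kh)_j=\begin{cases}a_0(Ph)_j+a_1(Ph)_{j+1},&j<K,\\(Ph)_j,&j\ge K.\end{cases}$$

The vector $v_j=q^j$ satisfies $M_Kv\ge(1-\beta+\beta/q)v$. The recurrent block is irreducible and has a row sum below one. Thus $\rho_K=\rho(M_K)$ satisfies

$$1-\beta+\beta/q\le\rho_K<1.\tag{11}$$

Extend the Perron vector $h$ of the recurrent block by $h_{j+1}=\beta h_j/(\rho_K-1+\beta)$ for $j\ge K$. Then $h>0$ and $M_Kh=\rho_Kh$. By (11), $h_{j+1}\le qh_j$ for $j\ge K$. Opening at such a state yields $\rho_K(a_0h_j+a_1h_{j+1})\le\rho_Kh_j$. Therefore

$$M_{K'}h\le\rho_Kh\quad\text{for every }K'\ge K.\tag{12}$$

It also follows from (11) that $0<\kappa_0<-\log(1-\beta)$.

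*A Lyapunov function.* For each pair $p=(\theta,\gamma)$ with $K_\theta<K_\gamma$, let $z_p\in(0,1)$ minimize $\rho_{K_\theta}$. The minimum is at most $e^{-\kappa_0}$. Let $h^p$ be the corresponding vector, and define

$$G^p_t=L_t(\theta)^{1-z_p}L_t(\gamma)^{z_p},\qquad F_t=\sum_pG_t^p\,h^p(S_t).$$

Inequality (12) applies unless the sampled threshold is below $K_\theta$. Since all row sums are at most one,

$$\mathbb E[F_{t+1}\mid\mathcal H_t]\le e^{-\kappa_0}F_t+c\sum_{p=(\theta,\gamma)}\ \sum_{\xi:K_\xi<K_\theta}\pi_t(\xi)\,G^p_t.\tag{13}$$

Consider one term of the double sum. Put $w=L_t/\max L_t$, so that $\pi_t(\xi)\le cw_\xi$, and let $\omega=\min_p\min(z_p,1-z_p)$. Let $w_1\ge w_2$ be the weights of the two members of $p$. Let $p'$ be the conflicting pair formed by $\xi$ and the heavier member. Then

$$\frac{w_\xi G_t^p}{G_t^{p'}}\le\frac{w_\xi w_1^{1-\omega}w_2^\omega}{(w_\xi w_1)^{1-\omega}}=(w_\xi w_2)^\omega\le\min(w_\xi,w_1,w_2)^\omega.$$

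Suppose that $I(t)$ periods have been open, and that a fraction $u$ of them had an arrival. Up to a common term, the log-likelihood of $\theta$ is $I(t)[u\log\theta+(1-u)\log(1-\theta)]$. The bracket is strictly concave in $\theta$, so it cannot take the same value at three parameters. By compactness in $u$, there is $b>0$ such that the smallest of any three weights is at most $e^{-bI(t)}$. Thus (13) becomes

$$\mathbb E[F_{t+1}\mid\mathcal H_t]\le\big(e^{-\kappa_0}+ce^{-\omega bI(t)}\big)F_t.\tag{14}$$

*The first observations.* Fix $0<\alpha<\kappa_0$. Choose $N$ so that the factor in (14) is at most $e^{-\alpha}$ when $I(t)\ge N$, and let $T=\min\{t:I(t)=N\}$.

Generate services by one independent coin with success probability $\beta$ in each period. On $\{T\ge i\}$, at most $N$ of the first $i$ periods are open. Each success either removes a customer or falls in a period that began empty, and such a period is open. There are therefore at most $\bar n+2N$ successes among the first $i$ coins. For every $\theta$,

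$$\mathbb P_\theta(T\ge i)\le c\,(i+1)^{\bar n+2N}(1-\beta)^i\le ce^{-\alpha i}.$$

Since $F_i\le c\sum_\theta L_i(\theta)$, it follows that $\mathbb E[F_i;T\ge i]\le ce^{-\alpha i}$. Hence

$$\mathbb EF_t\le\mathbb E[F_t;T>t]+\sum_{i\le t}e^{-\alpha(t-i)}\,\mathbb E[F_i;T=i]\le c\,(t+1)e^{-\alpha t}.$$

Finally, for conflicting $\theta$ and $\gamma$,

$$\mathbb E_\theta\pi_t(\gamma)=\mathbb E[L_t(\theta)\pi_t(\gamma)]\le c\,\mathbb E\min(L_t(\theta),L_t(\gamma))\le c\,\mathbb EF_t.$$

Letting $\alpha\uparrow\kappa_0$ gives $\kappa(\tau)\ge\kappa_0$, and Corollary 2 gives equality. ∎

### F. Proof of Theorem 3(b)

For a scalar $0<\alpha<\kappa_0=\min_a\max_v k_a(v)$, let $r_a$ be the smaller solution of $k_a(v)=\alpha$. Then $z_{a\gamma}=1-r_a$, and (2) gives

$$\Lambda(\alpha)=\{\lambda\in\Delta:\lambda_a\le r_a\text{ for all }a\}.$$

On this set $H\le\alpha$. Condition (ii) therefore holds exactly when the set is empty, that is, when $\sum_ar_a<1$. This yields the formula for $\kappa^*$.

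Fix an attainable $\alpha$, and choose $v_a>0$ with $k_a(v_a)>\alpha$ and $\sum_av_a<1$. Let $\mathbb E_-$ refer to the law under which the sites have independent observation streams, that of site $a$ being i.i.d. with law $\nu_a^-$. Let $W_a(n)$ be $\pi_0(a)$ times the likelihood ratio of $\nu_a^+$ to $\nu_a^-$ on the first $n$ observations of site $a$.

Evaluated at the current counts, these weights are proportional to the posterior. Hence

$$\sum_\theta\pi_0(\theta)\,\mathbb P_\theta(\mathcal E_t(\theta))=\mathbb E_-\frac{\sum_{a\ne b}W_aW_b}{\sum_aW_a}.\tag{15}$$

We decouple the sites by Rubin's exponential embedding [17]. Given the streams, let $N_a(u)$ be independent counting processes that jump from $n$ to $n+1$ at rate $W_a(n)$. They do not explode, because each $W_a$ is a nonnegative martingale and so is almost surely bounded. The order of their jumps has the law of Thompson sampling, and the mean holding time of a configuration is $1/\sum_aW_a$.

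Multiplying (15) by $e^{\alpha t}$ and summing over $t$ therefore gives

$$\int_0^\infty\sum_{a\ne b}f_a(u)f_b(u)\prod_{j\ne a,b}\bar f_j(u)\,du,\tag{16}$$

where

$$f_a(u)=\mathbb E_-\big[W_a(N_a(u))\,e^{\alpha N_a(u)}\big],$$

$$\bar f_a(u)=\mathbb E_-e^{\alpha N_a(u)}=1+(e^\alpha-1)\int_0^uf_a(r)\,dr.$$

Let $d_n$ be the density of the $(n+1)$st jump time of $N_a$, given the stream. Then $f_a(u)=\sum_ne^{\alpha n}\mathbb E_-d_n(u)$. The density $d_n$ is a convolution of exponential densities with rates $W_a(0),\dots,W_a(n)$, so $d_n\le\min(1,W_a(n))$.

Also $u\,d_n(u)\le n+1$. To see this, write $u$ inside the convolution as the sum of its $n+1$ variables, and use $wre^{-wr}\le1$ for each of them. Interpolating between the bounds gives

$$d_n(u)\le W_a(n)^{v_a}\Big(\frac{n+2}{1+u}\Big)^{1-v_a}.$$

Since $\mathbb E_-W_a(n)^{v_a}\le e^{-nk_a(v_a)}$ and $k_a(v_a)>\alpha$, we obtain

$$f_a(u)\le c(1+u)^{v_a-1},\qquad\bar f_a(u)\le c(1+u)^{v_a}.$$

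The integrand in (16) is at most $c(1+u)^{\sum_av_a-2}$, which is integrable. Thus $\kappa(\tau)\ge\alpha$ for every attainable scalar $\alpha$. ∎

## V. Numerical Examples

The values below are evaluated from the formulas above, without simulation. For search with $m$ identical sites, Theorem 3(b) gives $\kappa^*=\max_{v\le1/m}k(v)$.

First let $\nu^+=\mathrm{Bernoulli}(1/2)$ and $\nu^-=\mathrm{Bernoulli}(q)$. For $m=2$ and $q=0.01$, we have $\kappa_0\approx0.273$ but $\kappa^*=k(1/2)\approx0.256$. Condition (ii) is therefore needed even with one state and two parameters.

For general $m$, we have $k(v)\le v\log2-\log(1-q)$, and $k(v)\to v\log2$ for each $v<1$ as $q\to0$. Hence $\kappa^*/\kappa_0\to1/m$, so the lower bound in Corollary 2 is sharp. Admission control attains the upper bound.

Next let $\nu^+=\mathrm{Bernoulli}(0.8)$ and $\nu^-=\mathrm{Bernoulli}(0.2)$, so that $k(v)=-\log(0.2\cdot4^v+0.8\cdot4^{-v})$. Add an inspection action that earns nothing and observes one independent sample from every site. For $\alpha<k(1/2)$, every $\lambda\in\Lambda(\alpha)$ has all coordinates below $1/2$. Concavity then gives

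$$H(\lambda)\ge\sum_ak(\lambda_a)\ge2k(1/2),$$

so $\kappa^*=k(1/2)$. Thompson sampling never inspects, and its exponent remains $k(1/m)$.

| Number of sites $m$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| $\kappa(\tau)$, equal to $\kappa^*$ without inspection | 0.223 | 0.164 | 0.077 | 0.008 |
| $\kappa^*$ with inspection | 0.223 | 0.223 | 0.223 | 0.223 |

An action that is a mistake under every parameter thus improves the best mistake exponent by a factor of order $m$.

## VI. Conclusion

We determined the attainable error exponents of finite PMDPs under Assumptions 1 and 2. Each optimal policy must expose conflicting parameters quickly enough, and at every point of an explicit polytope some stationary policy must gather information quickly enough. By this standard, the optimality that Gimelfarb and Kim attribute to Thompson sampling holds exactly in their admission control model, but it does not follow from their general assumptions. The exponent of Thompson sampling in an arbitrary PMDP remains open, as does the optimal exponent when transient states violate Assumption 2.
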